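\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\def\Z{\mathbb{Z}}

\begin{document}

\title{\bf Satisfiability and Degree Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Deza, Levin, Meesum and Onn that
recognizing degree sequences of $3$-hypergraphs is NP-complete. Their proof is
the last step in a chain of reductions passing through $3$-dimensional matching
and $3$-partition. We replace the entire chain by one reduction from
satisfiability, which takes about a page and relies only on Cook's theorem.
\end{abstract}

\section{Introduction}

A {\em $k$-hypergraph} on a set $V$ of $n$ vertices is a set $H$ of $k$-element
subsets of $V$, called edges. Its {\em degree sequence} is the vector in
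$\Z_+^n$ that lists, for each vertex, the number of edges containing it.
This article concerns the following algorithmic problem, where $k$ is fixed.

\vskip.2cm\noindent{\bf Degree Sequence Recognition.}
Given $d\in\Z_+^n$, determine whether some $k$-hypergraph on $n$ vertices has
degree sequence $d$.

\vskip.2cm
For graphs, the inequalities of Erd\H{o}s and Gallai \cite{EG} solve the problem
in polynomial time. Colbourn, Kocay and Stinson \cite{CKS} asked about $k=3$ in
1986. The answer is the main result of Deza, Levin, Meesum and Onn \cite{DLMO1}.

\begin{theorem}\label{main}
Degree sequence recognition is NP-complete for $k=3$.
\end{theorem}

The proof in \cite{DLMO1}, presented again in \cite{DLMO2}, is a short reduction
from $3$-partition. That problem already asks for triples of numbers with a
prescribed sum, and the work of encoding logic by such triples lies in the proof
of its hardness. In Garey and Johnson \cite{GJ} this proof runs
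$$\text{SAT}\ \to\ \text{3SAT}\ \to\ \text{$3$-dimensional matching}\ \to\
\text{$4$-partition}\ \to\ \text{$3$-partition}\ .$$
Dhar et al.\ \cite[Appendix A]{DKKLLW} recently showed how to bypass
$4$-partition. Theorem \ref{main} also follows from reductions of Fischer and
Ikenmeyer \cite{FI}, which start from a hardness theorem in discrete tomography
\cite{GGP}. The shortest route known to us thus has three reductions: from
satisfiability to $3$-dimensional matching, then to $3$-partition, and then to
degree sequences.

In Section 2 we prove the theorem by a single reduction. It is a little longer
than the last of these three, and it makes the other two unnecessary. The only
result we use is Cook's theorem \cite{Coo}, that deciding satisfiability of a
Boolean formula in conjunctive normal form is NP-complete.

The saving comes from two sources. First, matching and partition problems must
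use every item, so reductions to them need extra gadgets to absorb leftovers.
We instead prescribe a small change in the degrees of a known hypergraph, and
edges that are not needed simply stay in place. Second, an ordering of the
clauses does the job of the usual truth-setting gadgets.

We keep one idea from \cite{DLMO1}, which goes back to Liu
\cite[Lemma 2.1]{Liu}: given weights on the vertices, suitable degrees force all
triples of positive weight to be edges and all triples of negative weight to be
nonedges. Recording incidences in the digits of integers is a standard device
\cite{GJ,Kar}. Our last step adapts the familiar argument that a staircase
$0$--$1$ matrix is determined by its line sums, see Ryser \cite{Rys}. The
structure of matrices with given line sums was used in an earlier hardness proof
by Chrobak and D\"urr \cite{CD}. We prove everything we need from these ideas.

Finally, in Section 3, we recover the two consequences of Theorem \ref{main}
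drawn in \cite{DLMO1}.

\section{From satisfiability to hypergraph degree sequences}

Here we construct from a formula a hypergraph $G$, and ask that one unit of
degree be moved between two designated vertices for every clause and every
variable. The move for a clause disturbs the edges belonging to one of its
literals. This disturbance must travel up the list of clauses until it reaches
the variable, which can absorb it for only one of its two literals.

\vskip.2cm\noindent{\bf Theorem \ref{main}\ }
{\em Degree sequence recognition is NP-complete for $k=3$.}

\begin{proof}
A $3$-hypergraph with the given degrees has at most $n^3$ edges and serves as a
certificate, so the problem is in NP. For hardness, take a formula with nonempty
clauses $S_1,\dots,S_m$, viewed as sets of literals. Extend this list by sets
$S_{m+1},\dots,S_r$ of the form $\{y,\neg y\}$, one for each variable $y$.

\vskip.2cm\noindent{\em The construction.}
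For $i=1,\dots,r$ introduce two vertices $a_i,b_i$, and two more vertices
$u_{\ell,i},v_{\ell,i}$ for each $\ell\in S_i$. Label each index $i$ by a number
$p_i$ and each literal $\ell$ by a number $q_\ell$, using the powers
$1,10,10^2,\dots$ in turn, so that all labels are distinct. Define weights
$$w(a_i):=w(b_i):=p_i\ ,\qquad w(u_{\ell,i}):=-p_i-q_\ell\ ,\qquad
w(v_{\ell,i}):=q_\ell\ .$$
The weight of a triple of vertices is the sum of their weights. The triples of
weight zero are exactly
\begin{equation}\label{zero}
\{z,u_{\ell,i},v_{\ell,j}\}\qquad\text{with}\quad z\in\{a_i,b_i\}
\quad\text{and}\quad \ell\in S_i\cap S_j\ ,
\end{equation}
where $j=i$ is allowed. Indeed, if a triple of weight zero has $s$ vertices of
negative weight, then a sum of $2s$ labels equals a sum of $3-s$ labels. No
carries occur, so the two sums have the same terms. Hence $s=1$, and the two
vertices accompanying $u_{\ell,i}$ have weights $p_i$ and $q_\ell$.

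Let $G$ consist of all triples of positive weight and of those triples
(\ref{zero}) that satisfy
\begin{equation}\label{rule}
j\leq i\quad\text{in case } i\leq m\ ,\qquad\qquad
z=b_i\quad\text{in case } i>m\ .
\end{equation}
Obtain $d$ from the degree sequence of $G$ by adding $1$ at every $a_i$ and
subtracting $1$ at every $b_i$. Then $d$ is computable in polynomial time, and
$d\geq0$ since $\{b_i,u_{\ell,i},v_{\ell,i}\}\in G$ for all $i$ and
$\ell\in S_i$. We show that the formula is satisfiable if and only if $d$ is the
degree sequence of a $3$-hypergraph.

\vskip.2cm\noindent{\em From an assignment to a hypergraph.}
Given a satisfying assignment, choose a true literal in each $S_i$, and group
the indices $i$ by the literal chosen. Let $\pi$ be the permutation that sends
each index to the next larger one in its group, and the largest to the smallest.
The group of $\ell$ ends with the index greater than $m$ that belongs to the
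variable of $\ell$, so $\pi(i)>i$ for all $i\leq m$. For each $i$, with $\ell$
the literal chosen in $S_i$, replace
$$\{b_i,u_{\ell,i},v_{\ell,i}\}\in G\qquad\text{by}\qquad
\{a_i,u_{\ell,i},v_{\ell,\pi(i)}\}\notin G\ .$$
Every $a_i$ gains one edge and every $b_i$ loses one. All other degrees are
preserved, because $\pi$ permutes each group. So the resulting hypergraph has
degree sequence $d$.

\vskip.2cm\noindent{\em From a hypergraph to an assignment.}
Let $H$ have degree sequence $d$. Call the triples in $G\setminus H$
{\em removed} and those in $H\setminus G$ {\em added}. The total weight of the
edges of a hypergraph is $\sum_z w(z)\deg(z)$, and this is the same for $G$ and
$H$ since $w(a_i)=w(b_i)$. But removed triples have nonnegative weight and added
triples have nonpositive weight. So all of them have weight zero and are of the
form (\ref{zero}).

Call a literal $\ell$ {\em active} if it is the literal of some removed triple
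(\ref{zero}). Every $b_i$ lies in a removed triple, so every $S_i$ contains an
active literal. It remains to show that $y$ and $\neg y$ are never both active,
for then making the active literals true satisfies the formula.

Let $\ell$ be active, and among its removed triples choose
$\{z,u_{\ell,i},v_{\ell,j}\}$ with $j$ largest. Since $u_{\ell,i}$ keeps its
degree, it lies in an added triple $\{z',u_{\ell,i},v_{\ell,h}\}$. Since
$v_{\ell,h}$ keeps its degree, it lies in a removed triple, and so $h\leq j$.
If $i\leq m$ then (\ref{rule}) gives $j\leq i<h$, a contradiction. Thus $i>m$ is
the index of the variable of $\ell$, and $z=b_i$ by (\ref{rule}).

So if both literals of this variable were active, then $b_i$ would lie in two
removed triples. But by (\ref{rule}) it lies in no added triple, and its degree
drops by only one. This completes the proof.
\end{proof}

We note that the number of vertices, $n=2r+2\sum_{i=1}^r|S_i|$, is linear in the
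length of the formula. Also, the weights serve only to define $G$. The entries
of $d$ are at most $n^2$, so the theorem holds whether $d$ is written in binary
or in unary.

\section{Larger edges and concave functions}

The two corollaries below and their derivations from Theorem \ref{main} are due
to \cite{DLMO1}. In both proofs, $d$ is the vector constructed in Section 2 and
$t:=|G|=\frac13\sum_{i=1}^n d_i$.

\begin{corollary}
Degree sequence recognition is NP-complete for every fixed $k\geq3$.
\end{corollary}

\begin{proof}
A certificate has at most $n^k$ edges. For hardness, append to $d$ another $k-3$
entries equal to $t$. The entries now sum to $kt$, so a $k$-hypergraph with
these degrees has $t$ edges, each containing all the new vertices. Deleting the
new vertices from every edge leaves a $3$-hypergraph with degree sequence $d$.
Conversely, inserting them in every edge of such a $3$-hypergraph realizes the
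extended vector.
\end{proof}

\begin{corollary}
Given $c\in\Z_+^n$ and a number of edges, maximizing the concave function
$-\sum_{i=1}^n(x_i-c_i)^2$ over the degree sequences $x$ of $3$-hypergraphs with
that many edges is NP-hard.
\end{corollary}

\begin{proof}
Take $c:=d$ and $t$ edges. The maximum is zero exactly when $d$ is a degree
sequence.
\end{proof}

\end{document}
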